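# Noisy Gradient Flow with Weight Decay Performs Neuron Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuron Pursuit (NP) trains a deep network by repeatedly inserting the neuron most correlated with the residual and then refitting. It was designed to imitate gradient flow with small initialization, but it is known to differ from that limit. This paper identifies a training process that NP does describe: gradient flow with vanishing weight decay and vanishing Gaussian noise. We consider neurons whose output is of order at least three in their weights, for as long as the weights stay bounded. With probability tending to one, and up to an arbitrarily small tolerance, neurons are activated one at a time, only at stationary points of the loss, and only along *global* maximizers of the neural correlation function. For square activations and gated linear units, every activation is followed by the escape that NP prescribes. We also determine the exponential order of the plateau lengths. The results hold for any data, depth and width, need no nondegeneracy or Łojasiewicz condition, and cover residual networks and Transformers with gated units.

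## 1. Introduction

Neural networks trained from small weights often acquire their features in stages. The loss stays flat for a long time, drops when a few more neurons become large, and then stays flat again. This behavior is called *saddle-to-saddle dynamics* (Li et al., 2021; Jacot et al., 2021; Zhang et al., 2025). It suggests that training is a greedy algorithm, which enlarges the model only when the current one can be improved no further.

Kumar and Haupt (2025c) made this suggestion concrete for deep homogeneous networks. Building on their analysis of the origin (Kumar and Haupt, 2025a,b), they showed that near a sparse saddle point the small weights either shrink or align with a KKT point of a *neural correlation function* (NCF). They then proposed Neuron Pursuit. At each stationary point, NP searches every layer for the neuron with the largest NCF value, inserts it with a small norm, and restarts gradient descent.

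They also showed that NP is not the limit of gradient flow as the initialization vanishes, and they put closing this gap first among their questions about the algorithm. The obstacle is that gradient flow has memory. An inactive neuron retains its initialization and the effect of all earlier residuals, and these decide when it activates. The limit processes of Pesme and Flammarion (2023) and Kunin et al. (2025) record this history. For diagonal tensors, Yarotsky et al. (2026) prove that the order of learning depends on the random initialization.

A separate line of work concerns weight decay and noise. Weight decay turns the origin and other low-rank points of deep linear networks into local minima (Ziyin et al., 2022; Wang and Jacot, 2023). A recent study of grokking (arXiv:2612.44264) compares the benefit of a small neuron with its weight-decay cost, and notes that for some activations the benefit has higher order. Ersoy and Wiesner (2026) explain delayed learning in deep linear networks by noise-driven escape with Arrhenius waiting times, and Dong (2026) proposes a nucleation law for language models. Tsipory et al. (2026) bound the loss of wide networks under regularized Langevin dynamics. To our knowledge, no earlier result determines which neuron such dynamics recruits in a deep nonlinear network.

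### 1.1 Our Contributions

We show that NP emerges when the vanishing perturbation acts throughout training, instead of only at time zero. Weight decay erases the memory of each inactive neuron and places it behind a small energy barrier. Noise carries a neuron over the lowest barrier, which is the one with the largest NCF value.

Theorem 1 proves this selection rule simultaneously for all activations along the trajectory, and gives the waiting times. Theorem 2 shows, for smooth neurons of order three, that the weights then pass through the point at which NP restarts gradient descent. Theorem 3 recovers the first iteration of NP from zero initialization, at any depth and width.

The theory of metastability (Freidlin and Wentzell, 2012; Bovier et al., 2004) supplies the intuition, but its standard results concern a fixed potential with a controlled set of critical points. Here the barriers vanish in the limit, and nothing is assumed about the stationary points of the active network. Our main technical step, Lemma 8, compares the trajectory with its own copy in which one neuron is deleted. This comparison avoids any description of the motion of the active weights.

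### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $w\in\mathbb R^k$ for the weights, and $\mathcal L\ge0$ for the training loss. Gradient flow of $\mathcal L$ from $w$ is denoted by $\psi(t,w)$. Constants $C$ may depend on the network, the data and the parameters $R,A$ introduced below, but not on $\kappa,\delta,\lambda,\tau$. The symbol $o(1)$ and the phrase "with high probability" (w.h.p.) refer to the limit (3), with all other parameters fixed.

## 2. Background

**Feed-forward networks.** An $L$-layer network has output
$$\mathcal H(x;w)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \sigma(x)=\max(x,\alpha x)^p .$$
Consider a neuron $j$ in layer $l$. On sample $n$, let $h_n$ be the output of layer $l-1$, and let $e_n$ be the negative gradient of $\mathcal L$ with respect to the preactivations of layer $l+1$. Both are computed at $w$. The NCF of candidate incoming and outgoing weights $(a,b)$ is
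$$\mathcal N_j(w;(a,b))=\sum_n\langle e_n,b\rangle\,\sigma(a^\top h_n).\tag{1}$$
For the square loss, this is the objective in Algorithm 1 of Kumar and Haupt (2025c).

### 2.1 The Neuron Pursuit Algorithm

NP starts with one neuron per layer. It maximizes $y^\top\mathcal H(X;w)$ on the unit sphere, where $(X,y)$ is the training set, and runs gradient descent from a small multiple of the maximizer. It then repeats three steps.

1. **Fit.** Train the current network until it reaches a stationary point $\bar w$.
2. **Select.** Maximize $\mathcal N_j(\bar w;\theta)$ over all layers and all unit vectors $\theta$.
3. **Insert.** Add the selected neuron and restart gradient descent at $\bar w+\delta\theta$, with $\delta$ small.

In practice, the global maximum in the second step is sought by random restarts.

### 2.2 Noisy Gradient Flow

We train all weights of a fixed architecture by
$$dw=-\nabla U(w)\,dt+\sqrt{2\tau}\,dB_t,\qquad U(w)=\mathcal L(w)+\frac\lambda2|w|^2,\tag{2}$$
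where $B_t$ is a standard Brownian motion. We write $T_R$ for the first time at which $|w|=R$.

## 3. Noisy Gradient Flow Near Saddle Points

A *unit* is a set of coordinates of $w$, such as the incoming and outgoing weights of a neuron. We fix finitely many units. They may overlap and need not cover all the weights. Let $P_j$ be the projection onto unit $j$, and put $z_j=P_jw$ and $w^{-j}=w-z_j$.

### 3.1 An Informal Analysis

Suppose the NCF is homogeneous of degree $q\ge3$. In (1), $q=p+1$. Freeze all other weights and set $z_j=\rho r\theta$, where $|\theta|=1$ and $\rho=\lambda^{1/(q-2)}$. With $g=\mathcal N_j(w;\theta)$,
$$U(w)-U(w^{-j})\approx\rho^qV_g(r),\qquad V_g(r)=\tfrac12r^2-gr^q .$$
For $g>0$, the function $V_g$ increases up to $r=(qg)^{-1/(q-2)}$ and then decreases. Its maximum is
$$\Gamma(g)=\Big(\frac12-\frac1q\Big)(qg)^{-2/(q-2)} .$$
Since $\Gamma$ is decreasing, the lowest barrier belongs to the global maximizer of the NCF. Noise should find that barrier first if the temperature $\tau$ is small compared with $\rho^q$. We therefore study the limit
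$$\lambda\to0,\qquad\tau\to0,\qquad\varepsilon\log(1/\tau)\to0,\qquad\text{where }\varepsilon=\tau/\rho^q.\tag{3}$$

The weakness of this argument is that the other weights are not frozen. During a long wait they can diffuse along flat valleys, cross shallow barriers and release energy. The theorems below allow all of this.

### 3.2 Main Results

We need only the following structure.

**Assumption 1.** The gradient of $\mathcal L$ is locally Lipschitz. There are an integer $q\ge3$ and functions $\mathcal N_j(w;\zeta)$, defined for $\zeta$ in the range of $P_j$, such that:

(i) $\mathcal N_j$ is positively $q$-homogeneous in $\zeta$, and $\nabla_\zeta\mathcal N_j$ is locally Lipschitz in $(w,\zeta)$;

(ii) $P_j\nabla\mathcal L(w)=-\nabla_\zeta\mathcal N_j(w;z_j)+O(|z_j|^q)$, uniformly on bounded sets;

(iii) if $i\ne j$ and $z_i=0$, then $\mathcal N_j(w;\zeta)=\mathcal N_j(w;\zeta-P_i\zeta)$.

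This is a condition on the architecture. It holds in the following cases, for any data and any smooth nonnegative loss of the outputs.

- **Feed-forward networks with $p\ge2$.** Take (1) and $q=p+1$. Backpropagation gives (ii) with no error. Condition (iii) holds because a neuron with zero weights transmits no signal in either direction.
- **Networks with gated linear units** (Shazeer, 2020). A unit outputs $b\,s(a^\top h)(a'^\top h)$, where $s$ is smooth and $s(0)=0$, as in SwiGLU. Take $q=3$ and $\mathcal N_j=s'(0)\sum_n\langle e_n,b\rangle(a^\top h_n)(a'^\top h_n)$. The rest of the network may be any smooth map, including skip connections, attention and smooth normalization.

The *score* and the *load* of unit $j$ are
$$\nu_j(w)=\max_{|\theta|=1}\mathcal N_j(w;\theta),\qquad\chi_j(w)=\frac{q\,\mathcal N_j(w;z_j)}{\lambda|z_j|^2},$$
with $\chi_j=0$ when $z_j=0$. The load compares the outward force of the loss with the inward force of weight decay. It equals one at the top of the barrier.

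**Definition.** Fix a small $\kappa>0$. Unit $j$ becomes *dormant* whenever $|z_j|\le\kappa\rho$. It remains dormant up to and including the next time at which $\chi_j=1+\kappa$. That time is an *activation* of $j$, and its *value* is $g=\mathcal N_j(w;z_j/|z_j|)$.

**Theorem 1.** *Let Assumption 1 hold, fix $R,A>0$, and put $T=\min(T_R,e^{A/\varepsilon})$. For every sufficiently small $\kappa>0$, the following statements hold w.h.p., uniformly over $|w(0)|<R$ and simultaneously for all $t\le T$.*

*(i) Every dormant unit has norm at most $C\rho$, and $U(w(t))\le\min_{s\le t}U(w(s))+C\rho^q$.*

*(ii) If unit $j$ is activated at time $t$ with value $g$, then $|\nabla\mathcal L(w(t))|\le C\rho$, $g\ge1/C$, and*
$$g\ge\nu_i(w(t))-C\kappa^2\quad\text{for every dormant unit }i,\text{ including }i=j.$$

*(iii) At such a time, every other dormant unit has norm at most $C\kappa\rho$. It keeps this bound and stays dormant until time $\min(t+e^{\kappa^2/(2\varepsilon)},T_{R+1})$.*

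*(iv) An activation of value $g$ ends an interval of length at least $e^{(\Gamma(g)-C\kappa^2)/\varepsilon}$ on which $U$ varies by at most $C\rho^q$. Conversely, for each fixed $\nu>0$, the times in $[0,T]$ at which some dormant unit has score at least $\nu$ have total length at most $e^{(\Gamma(\nu)+\kappa^2)/\varepsilon}$.*

By part (i), a dormant unit can become large only through an activation. Part (ii) gives the Fit and Select steps of NP, with a tolerance that can be made arbitrarily small. Neurons in the same layer have the same score. So, while every layer has a dormant neuron, the maximum is over all layers and all directions.

Part (iii) says that the sparsity pattern survives the escape, as Kumar and Haupt (2025c) observed for gradient descent. Part (iv) gives the length of a plateau and shows that training cannot stall much longer than this while a useful dormant unit exists. For $q=3$, the waiting time is roughly
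$$\exp\Big(\frac{\lambda^3}{54\,\nu^2\,\tau}\Big),$$
where $\nu$ is the best available score. The constant $A$ is arbitrary. It amounts to stopping NP once $\Gamma(\nu)>A$.

The proof, in Appendix B, has two parts. First, the process spends little time at points from which it can reach a new lowest energy without climbing. Second, a unit cannot sit high on its barrier if deleting it would open a lower route. For that to happen, the unit would have to grow during one of those short periods, which is too unlikely.

### 3.3 Additional Discussion

**The temperature condition is sharp up to the logarithm.** Consider a two-layer network started at zero, and keep $\varepsilon$ fixed as $\lambda\to0$. In the time $s=\lambda t$, the vectors $\zeta_j=z_j/\rho$ converge, while bounded, to independent solutions of
$$d\zeta=(-\zeta+\nabla\mathcal N(0;\zeta))\,ds+\sqrt{2\varepsilon}\,dB_s .$$
By Girsanov's theorem, these diffusions follow any prescribed smooth paths closely with positive probability. Hence, for every direction with positive NCF, the first activation occurs near that direction with probability bounded away from zero. The selection is then no longer greedy.

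**Diagonal networks.** In a diagonal linear network of depth $q\ge3$ with square loss, the score of a coordinate is proportional to the absolute correlation of its data column with the residual. Part (ii) is then the selection rule of Orthogonal Matching Pursuit.

## 4. Noisy Gradient Flow Beyond Saddle Points

At its activation, a unit has norm of order $\rho$, which tends to zero. We now follow it to a fixed norm $\delta$. The danger is that the other weights become unstable in the meantime and change the NCF. For smooth units of order three, this cannot happen.

Call $w$ *balanced* if $\langle w,Gw\rangle=0$ for every diagonal matrix $G$ such that all the rescalings $e^{sG}$ leave $\mathcal L$ invariant. For the square activation, this includes $|a|^2=2|b|^2$ at each neuron.

**Theorem 2.** *In the setting of Theorem 1, suppose that either*

*(a) $q=3$ and $\mathcal L$ is $C^4$, or*

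*(b) there is a single unit, which contains all the weights.*

*Fix $T_1>0$, a sufficiently small $\kappa$, and then a sufficiently small $\delta>0$. With high probability, for every activation of a unit $j$ at a time $t\le T$, there are a time $t'\in[t,t+\lambda^{-1}\log(3/\kappa)]$, a point $\bar w=w(t)+o(1)$ and a unit vector $\theta$ in the range of $P_j$ with the following properties.*

*(i) $\nabla\mathcal L(\bar w)=0$ and $\nabla^2\mathcal L(\bar w)\succeq0$. The point $\bar w$ is balanced, and every unit dormant at time $t$ vanishes in it.*

*(ii) $\mathcal N_j(\bar w;\theta)\ge\nu_i(\bar w)-C\kappa^2$ for every unit $i$ dormant at time $t$.*

*(iii) $|w(t')-(\bar w+\delta\theta)|\le C\log(3/\kappa)\,\delta^2$.*

*(iv) $w(t'+s)=\psi(s,w(t'))+o(1)$, uniformly over $0\le s\le T_1$ with $t'+s\le T_R$.*

Thus every plateau that ends in an activation ends with an iteration of NP. The weights rest at a stationary point, move to $\bar w+\delta\theta$ up to a second-order error, and continue along gradient flow.

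No hypothesis is made on $\bar w$. By comparison, the local analysis of Kumar and Haupt (2025c) assumes a local minimum of the active network with a restricted Łojasiewicz exponent. Those authors also note that rescaling the weights can change the choice made by NP, and they advocate the balanced scaling. Part (i) shows that the dynamics chooses this scaling.

The proof is in Appendix C. At an activation, the other weights are close to a point whose negative curvature is at most a small multiple of $\lambda$. When the new unit has norm $|z_j|$, it grows at a rate of order $|z_j|$. The instability that it can induce elsewhere has a rate of order only $|z_j|^2$.

## 5. Neuron Pursuit

### 5.1 The First Iteration

At the origin of a deep feed-forward network, every neuron has score zero. However, the whole network satisfies Assumption 1 as a single unit of order $q_0=1+p+\dots+p^{L-1}$. For the square loss $\frac12|\mathcal H(X;w)-y|^2$, its NCF is $\mathcal N_0(\zeta)=y^\top\mathcal H(X;\zeta)$. Let $\nu_0$ be the maximum of $\mathcal N_0$ on the unit sphere.

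**Theorem 3.** *Consider a feed-forward network of any depth $L\ge2$ and any widths, with $\sigma(x)=x^p$, $p\ge2$, the square loss, and $\nu_0>0$. Every maximizer of $\mathcal N_0$ on the unit sphere has exactly one nonzero neuron in each hidden layer.*

*Let $w(0)=0$, let (3) hold with $q=p+1$, and let $\kappa$ be sufficiently small. With high probability, the network regarded as a single unit has a first activation time $t_1$, of value at least $\nu_0-C\kappa^2$. At time $t_1$, all but one neuron in each hidden layer have norm $o(\rho)$.*

The first statement shows that NP loses nothing by starting with one neuron per layer. Theorem 2(b) describes the escape that follows $t_1$. Since the remaining neurons are dormant at $t_1$, the strong Markov property lets us apply Theorem 1 from that time, with the neurons as units. For $p=2$, Theorem 2(a) applies as well. For deep networks with square activation, the three theorems therefore cover both the first iteration of NP and the later ones. The proof is in Appendix D.

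### 5.2 Discussion

**The Fit step.** Between activations, the active weights follow (2), which agrees with gradient flow on bounded time intervals. By Theorem 1(i), the loss never rises by more than $O(\lambda)$, so the weights cannot cross a fixed loss barrier. Over longer times they may slide along a set of stationary points, or leave one that is not a local minimum. In such cases the next $\bar w$ can differ from the limit of plain gradient flow by more than a rescaling. The Select and Insert steps are unaffected.

**Progress.** For a two-layer network with square activation and square loss, the score is a norm of the projection of the residual onto the span of all possible neuron outputs. Hence $\nu^2\ge(\mathcal L-\mathcal L_{\min})/C$, where $\mathcal L_{\min}$ is the optimal loss at unlimited width. By Theorem 1(iv), for each $\eta>0$ the loss reaches $\mathcal L_{\min}+\eta$ by time $e^{C/(\eta\varepsilon)}$ w.h.p., unless the weights first leave the ball or no dormant neuron remains.

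**Cost.** Under (3), waiting times are superpolynomial in $1/\lambda$, and our constants depend on the dimension. The results identify what the dynamics computes. They do not give an efficient method for maximizing the NCF.

## 6. Conclusion

Vanishing initialization leads to a process with memory. Vanishing weight decay and noise lead to the memoryless rule of Neuron Pursuit, including its global maximization across layers. Since the argument needs homogeneity only for the leading term of each unit, it also shows what NP should be in residual networks and Transformers with gated units.

Several cases remain open. We do not treat weights that diverge, in which case the Fit step of NP is itself undefined. The growth of a neuron to a fixed norm is proved only for smooth units of order three. ReLU neurons have order two, so weight decay creates no barrier of this kind for them. Finally, our noise is additive, and minibatch noise can behave very differently (Wang and Jacot, 2023).

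## Appendix A. Key Lemmata

Multiply $U$ by a smooth cutoff with values in $[0,1]$, equal to one for $|w|\le R+2$ and zero for $|w|\ge R+3$. This does not change the dynamics before $T_{R+2}$. Now $U\ge0$, and $\nabla U$ is bounded and Lipschitz, uniformly in $\lambda\le1$. Put
$$\Phi=U/\rho^q,\qquad\zeta_j=z_j/\rho,\qquad M(t)=\min_{s\le t}\Phi(w(s)).$$
By (3), eventually $\tau\le\rho^q\le\lambda$, and every fixed power of $1/\tau$ is $e^{o(1)/\varepsilon}$.

We call $[n\tau,(n+1)\tau]$ the $n$th *step*. Let $\Delta_n$ be the maximum of $|w(t)-w(n\tau)|/\tau$ over this step. Given the past, $\Delta_n$ has uniformly Gaussian tails. The transition density is reversible:
$$e^{-\Phi(x)/\varepsilon}p_t(x,x')=e^{-\Phi(x')/\varepsilon}p_t(x',x).\tag{4}$$

We use the bounds of Aronson (1968). For $dZ=f(Z)\,ds+\sqrt2\,dB_s$ in $\mathbb R^k$, the transition density at time one lies between $C^{-1}e^{-C|x-x'|^2}$ and $C$, where $C$ depends only on $k$ and $\sup|f|$. Applied to $Z(s)=w(\tau s)/\tau$, they give
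$$p_\tau\le C\tau^{-k},\qquad p_\tau(x,x')\ge\tau^{-k}/C\quad\text{if }|x-x'|\le2\sqrt k\,\tau.\tag{5}$$

The first lemma says that climbing takes time.

**Lemma 4.** *For all $S,b\ge0$ and $|x|\le R$,*
$$\mathbb P_x\Big(\max_{t\le\min(S,T_R)}\Phi(w(t))\ge\Phi(x)+b\Big)\le C\tau^{-k-1}(1+S)\,e^{-b/\varepsilon}.$$

*Proof.* For $n\ge1$ we have $p_{n\tau}\le\sup p_\tau$. By (4) and (5),
$$\mathbb E_x\big[e^{(\Phi(w(n\tau))-\Phi(x))/\varepsilon};\,|w(n\tau)|\le R\big]=\int_{|x'|\le R}p_{n\tau}(x',x)\,dx'\le C\tau^{-k}.$$
For $n=0$ the expectation equals one. During step $n$, the quantity $\Phi/\varepsilon=U/\tau$ changes by at most $C\Delta_n$, which has a bounded conditional exponential moment. Apply Markov's inequality and sum over at most $1+S/\tau$ steps. ∎

For a level $h$, let $E_h(x)$ be the infimum, over continuous paths from $x$ to $\{\Phi\le h\}$, of the maximum of $\Phi$ on the path. Clearly $E_h\ge\Phi$. When $E_h$ is finite, appending a short segment to a path shows two more facts: $E_h$ is $C\rho^{-q}$-Lipschitz, and it is locally constant on $\{E_h>\Phi\}$.

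Fix $c\in(0,1]$ and define the *depth*
$$D(t)=E_{M(t)-c}(w(t))-\Phi(w(t)).$$
This is the climb needed to improve the lowest energy seen so far by $c$. The next lemma adapts the path method of Holley et al. (1989). It uses no information about critical points.

**Lemma 5.** *For small $\lambda$ and all $b\ge0$, the expected number of steps containing a time $t\le T_R$ with $D(t)\le b$ is at most $C\tau^{-3k-1}e^{b/\varepsilon}$.*

*Proof.* Fix $h$ with $\{\Phi\le h\}$ nonempty, and put $D_h=E_h-\Phi$. Tile $\mathbb R^k$ by cubes of side $\tau$. Let $\Omega$ be the union of the cubes that lie in $\{|w|<R+1\}$ and miss $\{\Phi\le h\}$. There are at most $C\tau^{-k}$ of them. Kill the chain $w(n\tau)$ when it leaves $\Omega$.

Fix a cube $Q\subset\Omega$ and a point $x_Q\in Q$. Let $f(x)$ be the expected number of visits to $Q$ by the killed chain started at $x$. We claim that
$$\sup f\le C\tau^{-2k}e^{D_h(x_Q)/\varepsilon}.\tag{6}$$

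The function $f$ is bounded, because the probability of leaving $\Omega$ in one step is bounded below for fixed $\lambda,\tau$. It vanishes outside $\Omega$. On $\Omega$ it satisfies $f-\mathsf Pf=\mathbf 1_Q$, where $\mathsf P$ has kernel $p_\tau$. Let $f_0$ be its average on $Q$. By (4),
$$\mathcal E:=\frac12\iint(f(x)-f(x'))^2p_\tau(x,x')e^{-\Phi(x)/\varepsilon}\,dx\,dx'=\int_Qfe^{-\Phi/\varepsilon}\le C\tau^ke^{-\Phi(x_Q)/\varepsilon}f_0 .$$

Take a path from $x_Q$ to $\{\Phi\le h\}$ of height at most $E_h(x_Q)+\varepsilon$. Among the cubes whose closures meet it, choose distinct, consecutively touching cubes $Q=Q_0,\dots,Q_N$ of which only the last is outside $\Omega$. Then $N\le C\tau^{-k}$, and $\Phi\le E_h(x_Q)+C\varepsilon$ on these cubes. Let $f_i$ be the average of $f$ on $Q_i$. Jensen's inequality and (5) give
$$(f_i-f_{i+1})^2\le C\tau^{-k}e^{E_h(x_Q)/\varepsilon}\mathcal E\le Ce^{D_h(x_Q)/\varepsilon}f_0 .$$
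Since $f_N=0$, summing the differences yields $f_0\le C\tau^{-2k}e^{D_h(x_Q)/\varepsilon}$.

By the strong Markov property, $\sup f=\sup_Qf$. By (5), there is a constant $\beta>0$ such that $f\le1+\beta f_0+(1-\beta)\sup f$ on $Q$. Hence $\sup f\le f_0+1/\beta$, which proves (6).

Now suppose step $n$ contains a time $t\le T_R$ with $D(t)\le b$. Choose $h\in\frac c2\mathbb Z$ in $[M(t)-c,M(t)-c/2]$. The chain for this level is alive at time $n\tau$, because $\Phi$ varies by at most $C\varepsilon$ on a cube. Also, $D_h(w(n\tau))\le b+C\varepsilon\Delta_n$. The number of such steps with this level is therefore at most
$$\sum_{n\text{ before killing}}\exp\Big(\frac{b-D_h(w(n\tau))}{\varepsilon}+C\Delta_n\Big).$$
Summing (6) over the cubes bounds its expectation by $C\tau^{-3k}e^{b/\varepsilon}$. There are at most $C/(c\rho^q)\le1/\tau$ possible levels. ∎

Let $\Lambda\ge1$ bound $|\mathcal N_j(w;\theta)|$ for all $j$, $|w|\le R+2$ and $|\theta|=1$. With $r_*=(q\Lambda)^{-1/(q-2)}$,
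$$|\chi_j|\le(|\zeta_j|/r_*)^{q-2}.\tag{7}$$
In the time $s=\lambda t$, and for a rescaled Brownian motion,
$$d\zeta_j=\big(-\zeta_j+\nabla_\zeta\mathcal N_j(w;\zeta_j)+O(\rho|\zeta_j|^q)\big)\,ds+\sqrt{2\varepsilon}\,P_j\,dB_s.\tag{8}$$

**Lemma 6.** *Let $0<a\le r_*/14$ and $|\zeta_j(0)|\le6a$. For small $\lambda$, the probability that $|\zeta_j|$ reaches $7a$ by time $\min(S,T_{R+1})$ is at most $C(1+S)e^{-a^2/\varepsilon}$.*

*Proof.* For $|\zeta_j|\le r_*/2$, (7) shows that the drift in (8) has inner product at most $-|\zeta_j|^2/3$ with $\zeta_j$. By Itô's formula, $F=\exp(|\zeta_j|^2/(8\varepsilon))$ has drift at most
$$F\Big(\frac k4-\frac{|\zeta_j|^2}{48\varepsilon}\Big)\le C.$$
Optional stopping bounds the probability by $(e^{36a^2/(8\varepsilon)}+C\lambda S)\,e^{-49a^2/(8\varepsilon)}$. ∎

**Lemma 7.** *Fix $0<a\le r_*/14$. With high probability, every interval $[t,t']\subset[0,T_R]$ on which $D\le a^2/10$ has the following properties:*

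*(i) $\Phi(w(t'))\le\Phi(w(t))+a^2/2$;*

*(ii) every unit with $|\zeta_j(t)|\le5a$ has $|\zeta_j(t')|<7a$.*

*Proof.* Put $b=a^2/10$ and $S=e^{2b/\varepsilon}$. In each step, mark the first entrance into $\{t\le T_R:D(t)\le b\}$, if there is one. By Lemma 5, the expected number of marks is at most $e^{(b+o(1))/\varepsilon}$. In particular, w.h.p. there are at most $S$ marks.

After each mark, and before $T_R$, consider three events:

- $w$ moves by more than $\varepsilon^{1/4}\rho^q$ within time $\tau$;
- $\Phi$ rises by $4b$ within time $S$;
- some unit with $|\zeta_j|\le6a$ at the mark reaches $7a$ within time $S$.

By the Gaussian tail bound and Lemmata 4 and 6, each has conditional probability at most $e^{(-2b+o(1))/\varepsilon}$. So w.h.p. none of them follows any mark.

Given $[t,t']$, take the mark in the step containing $t$. It precedes $t$ by at most $\tau$, and it precedes $t'$ by at most $\tau S$, because every step meeting $[t,t']$ is marked. Both claims follow. ∎

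## Appendix B. Proof of Theorem 1

Set
$$c=100\kappa^2,\qquad K^2=12(A+3),\qquad g_0=K^{2-q}/q.$$
Choose $K'>K$ with $K'^2/2-g_0(K'^q-K^q)\le-(A+3)$.

### B.1 Energy Bounds and Three Paths

Consider the first times at which $\Phi\le nc$, for integers $n\ge0$. At most $1/\tau$ of these times are distinct. Apply Lemma 4 at each of them, for each multiple $b$ of $c$ in $[0,A+c]$. With high probability, in none of these cases does $\Phi$ rise by $b+c$ within time $e^{b/\varepsilon}$ and before $T_R$.

For $t\le T$, let $s(t)$ be the first time at which $\Phi\le c\lceil M(t)/c\rceil$. Then $s(t)\le t$ and $\Phi(w(s(t)))<M(t)+c$. We conclude that
$$\Phi(w(t))\le M(t)+A+3c\le M(t)+A+1,\tag{9}$$
and that, whenever $\Phi(w(t))\ge M(t)+2c$,
$$t-s(t)\ge\exp\Big(\frac{\Phi(w(t))-M(t)-3c}{\varepsilon}\Big).\tag{10}$$

Next, integrate Assumption 1(ii) along a ray. For $P_jx=0$, $|x|\le R+1$, a unit vector $\theta$ in the range of $P_j$, and $0\le r\le K'$,
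$$\Phi(x+\rho r\theta)=\Phi(x)+V_g(r)+o(1),\qquad g=\mathcal N_j(x;\theta).$$
Here $g$ may be evaluated at any base point within $O(\rho)$ of $x$. In particular, if $|\zeta_j|\le K$, then
$$\Phi(w)-\Phi(w^{-j})=|\zeta_j|^2\Big(\frac12-\frac{\chi_j}q\Big)+o(1).\tag{11}$$
For a dormant unit and $\kappa\le1/4$, the bracket is at least $1/12$. For $|\zeta_j|\le r_*/2$, it is at most $2/3$.

The shape of $V_g$ and the choice of $K'$ give three paths from a point with $|\zeta_j|\le K$.

- **Shrinking.** If $\chi_j\le1$, contracting $z_j$ to zero raises $\Phi$ by at most $o(1)$ on the way.
- **Growing.** If $\chi_j\ge1$, the direction of $z_j$ has NCF at least $g_0$. Extending $z_j$ to norm $K'\rho$ raises $\Phi$ by at most $o(1)$ on the way, and ends at least $A+2$ below the start.
- **Inserting.** If $z_j=0$ and $\theta$ has NCF $g+o(1)$ with $g\ge g_0$, moving a distance $K'\rho$ along $\theta$ raises $\Phi$ by at most $\Gamma(g)+o(1)$ on the way, and ends at least $A+2$ below the start.

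By (9), the last two paths end in $\{\Phi\le M(t)-c\}$ whenever they start at energy at most $\Phi(w(t))+o(1)$.

### B.2 Deleting a Dormant Unit Opens No Lower Route

**Lemma 8.** *With high probability, for every $t\le T$ and every unit $j$ dormant at time $t$, we have $|\zeta_j(t)|<K$ and*
$$E_{M(t)-c}\big(w^{-j}(t)\big)\ge\Phi(w(t))-c.\tag{12}$$

*Proof.* Work on the event where (9) holds and Lemma 7 holds with $a=\kappa$. Let $j$ be dormant on $[t_0,t_*]$, with $|\zeta_j(t_0)|\le\kappa$. Assume for now that $|\zeta_j|\le K$ on this interval. Fix $h=M(t_*)-c$, and put
$$x(t)=w^{-j}(t),\qquad\Psi(t)=\Phi(w(t))-E_h(x(t)).$$
Suppose (12) fails at $t_*$. Then $E_h$ is finite, $\Psi$ is continuous, and $\Psi(t_*)>c$.

By (11), $\Psi(t_0)\le\frac23\kappa^2+o(1)$. Let $t_1$ be the last time before $t_*$ at which $\Psi=\kappa^2$. We claim that $D=o(1)$ on $[t_1,t_*]$. If $\chi_j\ge1$, the growing path shows this. Otherwise, use the shrinking path to reach $x(t)$. Since $\Psi(t)>0$, we can continue from $x(t)$ to $\{\Phi\le h\}$ while staying below $\Phi(w(t))$. As $h\le M(t)-c$, the claim follows. So Lemma 7 applies to every subinterval of $[t_1,t_*]$.

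Let $I$ be the closed set of times in $[t_1,t_*]$ at which $E_h(x(t))=\Phi(x(t))$. On an interval whose interior avoids $I$, the function $E_h(x(t))$ is constant. By Lemma 7(i), $\Psi$ increases by at most $\kappa^2/2$ across such an interval. Hence $I$ is nonempty, and its first and last points $t_2\le t_3$ satisfy
$$\Psi(t_2)\le\tfrac32\kappa^2,\qquad\Psi(t_3)\ge99\kappa^2 .$$

On $I$, the function $\Psi$ equals the left side of (11). The first inequality therefore gives $|\zeta_j(t_2)|\le5\kappa$. Lemma 7(ii) gives $|\zeta_j(t_3)|<7\kappa$. By (11) again, $\Psi(t_3)\le33\kappa^2$, a contradiction. This proves (12) for as long as $|\zeta_j|\le K$.

Finally, consider the first time in a dormant period at which $|\zeta_j|=K$. By (11), deleting the unit lowers $\Phi$ by at least $A+2$. By (9), the resulting point already lies in $\{\Phi\le M(t)-c\}$. This contradicts (12). ∎

Lemma 8 and (9) prove part (i).

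### B.3 Consequences at an Activation

Let $j$ be activated at time $t$, with direction $\theta_j=z_j/|z_j|$ and value $g$. Write $w=w(t)$ and $x=w^{-j}$. We have $qg|\zeta_j|^{q-2}=1+\kappa$ and $r_*\le|\zeta_j|\le K$, so $g\ge g_0$. The norm $|\zeta_j|$ is within $C\kappa$ of the maximizer of $V_g$. Hence, for small $\kappa$,
$$\Phi(w)-\Phi(x)\ge\Gamma(g)-C\kappa^2>3c.\tag{13}$$

Suppose $x'=x+O(\rho)$ is joined to $x$ by a path on which $\Phi\le\Phi(x)+c$. Suppose also that $P_ix'=0$, and that $g'=\mathcal N_i(w;\theta)\ge g_0$ for a unit vector $\theta$. Continue the path by inserting unit $i$ along $\theta$. By (12), the combined path reaches height $\Phi(w)-c$. By (13), its first part does not. Therefore
$$\Phi(x')+\Gamma(g')\ge\Phi(x)+\Gamma(g)-C\kappa^2.\tag{14}$$
Taking $i=j$ and $\theta=\theta_j$ gives, whenever $P_jx'=0$,
$$\Phi(x')\ge\Phi(x)-C\kappa^2.\tag{15}$$

**Stationarity.** Suppose $|(I-P_j)\nabla U(x)|$ exceeds a sufficiently large multiple of $\rho$. Moving a distance $\rho$ against this vector decreases $U$ monotonically by at least $\rho^2$. So $\Phi$ drops by at least $\rho^{2-q}\to\infty$, contradicting (15). Since $P_j\nabla\mathcal L(x)=0$ and $\lambda\le\rho$, we obtain $|\nabla\mathcal L(w)|\le C\rho$.

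**Selection.** Let $i$ be dormant, and put $r_i=|P_ix|/\rho\le K$. If $\chi_i(x)\ge1$, the growing path from $x$ contradicts (12) and (13). So $\chi_i(x)<1$. The shrinking path then leads to $x'=x^{-i}$, and (11) gives
$$\Phi(x')\le\Phi(x)-r_i^2/6+o(1).$$
If $\nu_i(w)\ge g$, apply (14) with the best direction of unit $i$. This gives $\Gamma(\nu_i(w))\ge\Gamma(g)-C\kappa^2$. Since $\Gamma'\le-1/C$ on $[g_0,\Lambda]$, we get $\nu_i(w)\le g+C\kappa^2$. This completes part (ii).

**The other dormant units.** For $i\ne j$, the last display and (15) give $r_i\le C\kappa$. It remains to bound the coordinates that $i$ shares with $j$. Assumption 1(iii), applied at $w^{-i}=w+O(\rho)$, yields
$$g\le\nu_j(w)\big(1-|P_i\theta_j|^2\big)^{q/2}+o(1).$$
Together with $g\ge\nu_j(w)-C\kappa^2$ and $\nu_j(w)\ge g_0$, this gives $|P_i\theta_j|\le C\kappa$. Hence $|\zeta_i|\le C_1\kappa$ for a constant $C_1\ge1$.

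We next justify a union bound over all activations:

> (†) Fix $\eta>0$. If an event has conditional probability at most $e^{-\eta/\varepsilon}$ after each activation, then w.h.p. it follows no activation in $[0,T]$.

Indeed, the growing path shows that w.h.p. every activation has $D\le\eta/2$. Consider the first such activation of each unit in each step. These are stopping times, and by Lemma 5 their expected number is at most $e^{(\eta/2+o(1))/\varepsilon}$. So w.h.p. the event follows none of them. A second activation of the same unit in the same step requires a displacement of at least $r_*\rho/2$ within time $\tau$. This also has conditional probability at most $e^{-\eta/\varepsilon}$, so w.h.p. it never occurs.

Apply Lemma 6 with $a=C_1\kappa$ and $S=e^{\kappa^2/(2\varepsilon)}$, and then (†). The other dormant units keep $|\zeta_i|<7C_1\kappa\le r_*/2$ for the stated time. By (7), they are not activated. This proves part (iii).

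**Timing.** By (12) and (13), $\Phi(x)>M(t)-c$. Hence $\Phi(w)-M(t)\ge\Gamma(g)-C\kappa^2$, and (10) gives the lower bound on $t-s(t)$. By (9), $\Phi$ varies by at most $A+2$ on $[s(t),t]$.

For the converse, we may assume $\nu\ge g_0$, since otherwise $\Gamma(\nu)>K^2/6>A$. Suppose a dormant unit has score at least $\nu$. If its load is at least one, grow it. Otherwise, shrink it and insert it along its best direction. In both cases $D\le\Gamma(\nu)+o(1)$. Lemma 5 and Markov's inequality complete part (iv). ∎

## Appendix C. Proof of Theorem 2

Consider an activation, with $x$ and $g$ as in Appendix B.3. In case (b), $x=0$. There we skip Step 1, set $Y=0$ and $\mu=0$ below, and take $\bar w=0$. In both cases put $\gamma=C_2\kappa^{2/3}$, for a sufficiently large constant $C_2$, and $S=\log(3/\kappa)$.

**Step 1: an almost stable point.** On $\ker P_j$, define $F(u)=U(u)+|u-x|^3$. Let $\mathcal O$ be the component containing $x$ of the relatively open set
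$$\{u\in\ker P_j:\ |u-x|<\rho,\ F(u)<F(x)+c\rho^3\}.$$
Inequality (15) applies to every point of $\mathcal O$, so $|u-x|\le\gamma\rho<\rho$ there. A minimizer $x_*$ of $F$ on the closure of $\mathcal O$ therefore lies in $\mathcal O$. The optimality conditions, with derivatives taken along $\ker P_j$, give
$$|x_*-x|\le\gamma\rho,\qquad|\nabla U(x_*)|\le3\gamma^2\rho^2,\qquad\nabla^2U(x_*)\succeq-6\gamma\rho I.\tag{16}$$

Measure time by $s$, equal to $\lambda$ times the time since the activation. Put
$$u=w^{-j},\qquad Y=\big(|u-x_*|^2/\rho^2+\gamma^2\big)^{1/2}.$$
The first two derivatives of $\mathcal L$ in $z_j$ vanish identically on $\ker P_j$. Since $\mathcal L$ is $C^4$, it follows that
$$(I-P_j)\big(\nabla U(w)-\nabla U(u)\big)=O(|z_j|^3).$$
Expand $\nabla U(u)$ at $x_*$, use (16) and $\lambda=\rho$, and apply Itô's formula. Before $T_{R+1}$,
$$dY\le C\big(Y^2+\rho|\zeta_j|^3\big)\,ds+d\mu,\qquad Y(0)\le2\gamma,\tag{17}$$
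where $\mu$ is a martingale with $d\langle\mu\rangle\le2\varepsilon\,ds$. We absorbed the Itô correction using $k\varepsilon/Y\le Y^2$ for small $\varepsilon$.

**Step 2: growth.** Let $n(s)$ be the accumulated noise in (8). Fix $\xi\in(0,\gamma]$, small in terms of $\kappa$. Except with conditional probability $Ce^{-\xi^2/(CS\varepsilon)}$, we have $|n|,|\mu|\le\xi$ on $[0,S]$. By (†), we may assume this after every activation.

Write $\zeta_j-n=r\vartheta$ with $|\vartheta|=1$, and put $G=\mathcal N_j(x;\vartheta)$. Then $G(0)=g+o(1)$. Let $s_1$ be the first time at which $|z_j|=\delta$ or one of the following inequalities fails:
$$s<S,\qquad r>r(0)/2,\qquad G>(1-\kappa/8)g,\qquad Y<r,\qquad\int_0^sY<\sqrt\gamma.\tag{18}$$
We show that all of them still hold at $s_1$.

On $[0,s_1]$ we have $|w-x|\le C\rho r$ and $\rho r\le2\delta$. In particular, $|w|<R+1$ for small $\delta$. Equation (8) becomes
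$$(r\vartheta)'=-r\vartheta+r^{q-1}\nabla_\zeta\mathcal N_j(x;\vartheta)+\omega,\qquad|\omega|\le C(\xi r^{q-2}+\rho r^q).$$
The first term does not change $\vartheta$, and the second cannot decrease $G$. With $v=r^{2-q}$, we obtain
$$G'\ge-C(\xi r^{q-3}+\rho r^{q-1}),\qquad v'=(q-2)\big(v-qG+O(\xi+\delta)\big).\tag{19}$$

At the activation, $qg=(1+\kappa)v(0)$. So (18) gives $qG\ge(1+3\kappa/4)v(0)$. If $\xi$ and $\delta$ are small in terms of $\kappa$, then
$$v'\le(q-2)\big(v-(1+\kappa/2)v(0)\big),\qquad\text{and hence}\qquad(1+\kappa/2)v(0)-v\ge\tfrac\kappa2v(0)e^s.$$
Thus $r$ is increasing. Since $v>0$, we also get $s_1<S$.

When $v\le v(0)/2$, the same differential inequality gives $r'\ge r^{q-1}/C$. At all other times, $r\le2K$. Consequently,
$$\int_0^sr^{q-1}\le CS\,r(s),\qquad\int_0^sr^{q-3}\le CS.\tag{20}$$
By (19) and (20), for small $\xi$ and $\delta$,
$$G\ge g-CS(\xi+\delta)-o(1)\ge g-\kappa^2.\tag{21}$$
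This is larger than $(1-\kappa/8)g$ when $\kappa$ is small.

In case (a), integrate (17). By (18), the term $C\int Y^2$ is at most $C\sqrt\gamma\,\sup Y\le\frac12\sup Y$. Using (20) for the remaining term,
$$Y(s)\le6\gamma+CS\rho\,r(s)^2.\tag{22}$$
It follows that $Y\le6\gamma+CS\delta r<r$ and
$$\int_0^sY\le6\gamma S+CS^2\delta<\sqrt\gamma .$$
The last inequality holds for small $\kappa$ and then small $\delta$, because $\sqrt\gamma\,S\to0$ as $\kappa\to0$.

All of (18) therefore holds at $s_1$, and so $|z_j(s_1)|=\delta$. Set $t'=t+s_1/\lambda$ and $\theta=z_j(s_1)/\delta=\vartheta(s_1)+o(1)$. By (16), (21) and (22),
$$|w(t')-x-\delta\theta|\le CS\delta^2+o(1),\qquad\mathcal N_j(x;\theta)\ge g-\kappa^2-o(1).\tag{23}$$

**Step 3: the stationary point.** At $x_*$, the entries of $\nabla\mathcal L$ and the rows of $\nabla^2\mathcal L$ that belong to unit $j$ vanish. So (16) gives $\nabla\mathcal L(x_*)=o(1)$ and $\nabla^2\mathcal L(x_*)\succeq-o(1)I$. Every dormant unit has norm $o(1)$ in $x_*$.

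If a diagonal matrix $J$ generates a symmetry of $\mathcal L$, then $Jx_*\in\ker P_j$, and
$$\lambda\langle x_*,Jx_*\rangle=\langle\nabla U(x_*),Jx_*\rangle=O(\lambda^2).$$
Thus $x_*$ satisfies every condition in part (i) up to $o(1)$. There are finitely many possible sets of dormant units. By compactness, $x_*$ is within $o(1)$ of a point $\bar w$ satisfying these conditions exactly. Parts (ii) and (iii) now follow from (23) and Theorem 1(ii).

**Step 4: the subsequent flow.** The noise accumulated on $[t',t'+T_1]$ exceeds $\rho$ with conditional probability at most $Ce^{-\rho^2/(C\tau T_1)}$. By (†), we may exclude this. The drift of (2) differs from $-\nabla\mathcal L$ by $O(\lambda)$ in the ball. Gronwall's inequality gives part (iv). ∎

## Appendix D. Proof of Theorem 3

**Step 1: maximizers are chains.** We use a theorem of Banach (1938): a symmetric multilinear form $\mathcal T$ on a real Euclidean space satisfies
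$$|\mathcal T(a_1,\dots,a_m)|\le\|\mathcal T\|\prod_i|a_i|,\qquad\|\mathcal T\|=\max_{|a|=1}|\mathcal T(a,\dots,a)|.$$
Take $m=p^{L-1}$ and $\mathcal T=\sum_ny_nx_n^{\otimes m}$. Let $a_j$ be the rows of $W_1$, and let $\widetilde W_l$ be the entrywise absolute value of $W_l$. Define $\phi_1=(|a_j|^p)_j$ and $\phi_l=(\widetilde W_l\phi_{l-1})^p$, with powers taken entrywise.

Expanding the output in the first-layer preactivations and applying Banach's theorem to each term gives $\mathcal N_0(w)\le\|\mathcal T\|\,\widetilde W_L\phi_{L-1}$. We have $|\phi_1|\le\|W_1\|_F^p$, and by Cauchy–Schwarz,
$$|\phi_l|\le\Big(\sum_j|W_l[j,:]|^{2p}\Big)^{1/2}|\phi_{l-1}|^p\le\|W_l\|_F^p\,|\phi_{l-1}|^p .$$
Hence $\mathcal N_0(w)\le\|\mathcal T\|\prod_l\|W_l\|_F^{p^{L-l}}$.

A chain with one neuron per layer and the same layer norms attains this bound. Since $\nu_0>0$, every inequality above is an equality at a maximizer. As $p\ge2$, each hidden layer then has a single nonzero row. For $l\ge2$, equality in Cauchy–Schwarz makes the nonzero row of $\widetilde W_l$ parallel to $\phi_{l-1}$. So the maximizer is a chain.

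**Step 2: the activation.** Put $\rho_0=\lambda^{1/(q_0-2)}$. Since $\rho_0^{q_0}\ge\rho^q$, condition (3) also holds for the order $q_0$. Let $\Gamma_0$ be the barrier function for this order. Apply Theorem 1 to the single unit, with $R=1$ and $A=\Gamma_0(\nu_0)+1$.

The unit is dormant at time zero, and its score is always $\nu_0$. By parts (i) and (iv), w.h.p. $t_1<T$, and $|w|\le K\rho_0$ on $[0,t_1]$ for a constant $K$. Part (ii) gives the value of the activation.

**Step 3: a finer energy bound.** From now on we use Appendix A with the neurons as units, $q=p+1$ and $c=1$. For a unit vector $\theta$, let
$$u_\theta(r)=U(r\theta)-U(0)=\tfrac\lambda2r^2-\mathcal N_0(\theta)r^{q_0}+\tfrac12|\mathcal H(X;\theta)|^2r^{2q_0}.$$
If $u_\theta'(r)\le0$ for some $0<r\le K\rho_0$, then $\mathcal N_0(\theta)\ge g_1:=K^{2-q_0}/q_0$. Let $\Theta$ be the set of unit vectors with $\mathcal N_0\ge g_1/2$. Enlarging $K$ if necessary, we may assume $\nu_0\ge g_1$. Choose $K_1\ge2K$ such that $u_\theta(K_1\rho_0)\le-\rho_0^{q_0}$ for all $\theta\in\Theta$ and small $\lambda$.

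On $(0,K_1\rho_0]$, the function $u_\theta'(r)/r$ can vanish only if $\mathcal N_0(\theta)\ge K_1^{2-q_0}/q_0$. In that case it is strictly decreasing for small $\lambda$. So on this interval $u_\theta$ either increases throughout, or increases and then decreases. Define
$$\Gamma_*=\min_{\theta\in\Theta}\ \max_{0\le r\le K_1\rho_0}u_\theta(r)=(\Gamma_0(\nu_0)+o(1))\,\rho_0^{q_0}.$$

Before $t_1$, the load of the whole network is at most $1+\kappa$, so $U(w)\ge U(0)$ and $M(t)=\Phi(0)$. If $w\ne0$ and the radial derivative of $U$ is nonpositive, moving outward shows that $D=0$. Otherwise, moving to the origin and then along an optimal ray shows that $D\le\Gamma_*/\rho^q$.

Lemma 5 and Markov's inequality give $t_1\le\tau^{-3k-1}e^{\Gamma_*/\tau}$ w.h.p. Lemma 4 then gives, w.h.p.,
$$U(w(t))-U(0)\le\Gamma_*+C\tau\log(1/\tau)=\Gamma_*+o(\rho^q)\quad\text{on }[0,t_1].\tag{24}$$

**Step 4: the other neurons.** The function $\langle\nabla U(w),w\rangle/|w|^2$ extends continuously to the origin with value $\lambda$, and it is negative at $w(t_1)$. Let $t_0$ be its last zero before $t_1$. Write $w=w(t_0)$ and $\theta=w/|w|$. The point $w$ maximizes $U$ on its ray, up to radius $K_1\rho_0$. By (24), $\mathcal N_0(\theta)=\nu_0-o(1)$, so $\theta$ is within $o(1)$ of a maximizing chain.

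Write $w=w'+z$, where $z$ contains all weights touching a hidden neuron outside this chain. Then $|z|=o(\rho_0)$. A monomial of $\mathcal H$ that involves such a neuron contains one of its outgoing weights and $p$ of its incoming weights. So every monomial of $\mathcal H(X;w)-\mathcal H(X;w')$ has degree at least three in $z$. For $0\le s\le2$,
$$U(sw)-U(sw')\ge\tfrac\lambda2s^2|z|^2-Cs^{q_0}|z|^3\rho_0^{q_0-3}\ge\tfrac\lambda4s^2|z|^2 .$$

The direction of $w'$ lies in $\Theta$, and the maximum of $U$ on its ray is attained at $sw'$ with $s=1+o(1)$. Using $U(sw)\le U(w)$ and (24),
$$\Gamma_*\le U(sw')-U(0)\le\Gamma_*+o(\rho^q)-\tfrac\lambda8|z|^2 .$$
Since $\rho^q=\lambda\rho^2$, we obtain $|z|=o(\rho)$.

Finally, $D=0$ on $[t_0,t_1]$. By Lemma 7(ii), for each fixed small $a$, w.h.p. all neurons outside the chain have norm less than $7a\rho$ at time $t_1$. As $a$ is arbitrary, the proof is complete. ∎
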